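# Wildfire Revisited: A Short Proof of the Objective Value Bound in Incremental Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a planner lose by keeping an outdated belief tree? Under the `wildfire` approximation of Farhi and Indelman, an old subtree is kept unchanged when its root is close to the current belief. Their main theorem bounds the resulting objective error using the distance between the roots and the expected increments of that distance along the horizon. We give a short, self-contained proof in which the increments never appear. It rests on one observation: since both trees use the same motion and measurement models, the mean squared overlap of corresponding beliefs is at least the squared overlap of the roots. The argument consists of three applications of Cauchy–Schwarz and one of Jensen's inequality. It yields a stronger bound, with the increment terms deleted and the constant $4\ln 2$ lowered to the optimal value $2$.

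## 1 Introduction

An agent performing belief space planning (BSP) scores an action sequence by averaging belief-dependent rewards over future measurements. This is expensive, and successive planning sessions repeat much of the work. The `iX-BSP` framework (Farhi and Indelman, 2021) therefore carries beliefs over from one session to the next. Its `wildfire` option keeps a whole subtree as it stands, provided its root is within $\epsilon_{wf}$ of the current belief.

The principal guarantee for this option is Theorem 3 of that paper, which we call the *wildfire bound*. This paper gives a simpler proof of it.

### 1.1 Related Work

The only earlier proof we know of is the original one (Farhi and Indelman, 2021, Appendices C, D and F). It starts from Pinsker's inequality and derives a reward bound, followed by a weighted version of it. It then changes measure and changes back, telescopes the belief distance into increments, and separates these from $\epsilon_{wf}$ by concavity. The increments remain in the result. Evaluating them takes four more lemmas and assumes linear Gaussian models (their Appendices G–J).

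Novitsky et al. (2024) extend re-use between sessions to closed-loop planning with particle beliefs, using importance sampling. Continuity of the value in the initial belief is studied by Fehr et al. (2018) for Lipschitz belief-dependent rewards, and by Kara and Yüksel (2019) for state-dependent costs.

Our method comes from filter stability. Clark et al. (1999) show that the relative entropy between a correctly and an incorrectly initialized filter is a supermartingale. Combined with Pinsker's inequality, this also removes the increments, but in natural logarithms it gives the constant $4$, which misses the required $4\ln 2$. We use the Bhattacharyya overlap instead. The monotonicity we need is the classical case of the fact that fidelity is a submartingale for quantum filters (Rouchon, 2011). The comparisons of the overlap with the $L_1$ and Jeffreys distances are also classical; see Kailath (1967) and Sason (2015) for inequalities of this kind. We claim none of these ingredients as new, and prove each one we use.

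### 1.2 Paper Contributions

Our contributions are the following. $(a)$ We prove the wildfire bound for general distributions, without Pinsker's inequality, weighted reward estimates or telescoping. $(b)$ We show that its increment terms can be deleted, and find the best constant. $(c)$ We deduce a bound on the entire objective error that is explicit for arbitrary models.

### 1.3 Paper Outline

Section 2 fixes notation and states the wildfire bound. Section 3 presents our argument, Section 4 gives two examples, and Section 5 concludes. Appendices A and B contain the complete proof. Appendix C proves two supplementary corollaries.

## 2 Background and Problem Formulation

This section recalls the setting of Farhi and Indelman (2021) in abbreviated notation. Densities are taken with respect to fixed $\sigma$-finite measures, so discrete and continuous variables are both covered.

### 2.1 Belief Definition

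Let $X_i$ be the joint state at time $i$, consisting of the poses $x_{0:i}$ and the map. Consider planning sessions at times $k$ and $k+l$, a horizon $L\ge l+1$, and a fixed action sequence. Throughout, $i$ ranges over the $L-l$ shared steps $k+l+1,\dots,k+L$.

The two trees are rooted at the current belief $b=b[X_{k+l|k+l}]$ and the re-used belief $b'=b[X_{k+l|k}]$. Given $X_{k+l}$, the future poses and measurements up to time $i$ have the conditional density

$$
K_i=\prod_{j=k+l+1}^{i}\mathbb P(x_j\mid x_{j-1},u_{j-1})\,\mathbb P(z_j\mid X_j),
$$

where each $z_j$ includes its data association. Write $z=z_{k+l+1:i}$, and let $p_i(z)$ and $q_i(z)$ be its densities under $b$ and $b'$. By Bayes' rule, the future beliefs $b_i=b[X_{i|k+l}]$ and $b_i'=b[X_{i|k}]$ associated with $z$ satisfy

$$
p_i\,b_i=b\,K_i,\qquad q_i\,b_i'=b'K_i. \tag{1}
$$

For densities $f,g$, define the belief distance and the overlap by

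$$
\mathbb D^2(f,g)=\tfrac12\mathbb D_{KL}(f\|g)+\tfrac12\mathbb D_{KL}(g\|f)=\tfrac12\int (f-g)\ln\frac fg,
\qquad
\rho(f,g)=\int\sqrt{fg}.
$$

We use natural logarithms. Measuring divergence in bits only increases $\mathbb D$, so our upper bounds hold under that convention too.

### 2.2 Belief Space Planning

Let $p=p_{k+L}$ and $q=q_{k+L}$, whose marginals are $p_i$ and $q_i$. Suppressing the action in the reward $r_i$, the two objective values are

$$
J=J_{k+l|k+l}=\sum_i\mathbb E_p\,r_i(b_i),\qquad J'=J_{k+l|k}=\sum_i\mathbb E_q\,r_i(b_i').
$$

**Assumption 1.** *The rewards are $\alpha$-Hölder with constant $\lambda_\alpha$ and $\alpha\in(0,1]$, that is, $|r_i(f)-r_i(g)|\le\lambda_\alpha\|f-g\|_1^\alpha$.*

Since $\|f-g\|_1\le2$, the rewards are bounded and these expectations are finite.

### 2.3 Problem Statement

Set $\epsilon_{wf}=\mathbb D(b,b')$. We take it to be finite, since otherwise there is nothing to prove. Then $b$ and $b'$ have the same null sets, and by (1) so do $p$ and $q$. Hence the ratio $\omega=p/q$ and both families of future beliefs are defined almost surely. Put

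$$
\phi=\sum_i\mathbb E_q\big[(\omega-1)\,r_i(b_i')\big],\qquad
\Delta_j=\mathbb D^2(b_j,b_j')-\mathbb D^2(b_{j-1},b_{j-1}'),\qquad
S_i=\sum_{j=k+l+1}^{i}\mathbb E_p\Delta_j,
$$

with $b_{k+l}=b$ and $b'_{k+l}=b'$. Our goal is the wildfire bound: under Assumption 1,

$$
\phi-\psi\le J-J'\le\phi+\psi,\qquad
\psi=\lambda_\alpha(4\ln2)^{\alpha/2}\Big[(L-l)\,\epsilon_{wf}^\alpha+\sum_iS_i^{\alpha/2}\Big]. \tag{2}
$$

The formula for $\psi$ presupposes $S_i\ge0$, which can fail (Section 4.2). Our theorem needs no such condition.

## 3 Approach

We first compare the beliefs of the two sessions, and then pass from beliefs to objective values.

### 3.1 Comparing Planning Sessions

In (1), both roots are multiplied by the same conditional density. The two joint distributions of states and measurements therefore have exactly the overlap of the roots, whatever the horizon. This lets us reach step $i$ without examining the steps before it.

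**Lemma 1 (Future beliefs stay close on average).** *Let $\rho_i=\rho(b_i,b_i')$ and $\rho_*=\rho(b,b')$. Then*

$$
\mathbb E_p\|b_i-b_i'\|_1^2\;\overset{(a)}{\le}\;4\big(1-\mathbb E_p\rho_i^2\big)\;\overset{(b)}{\le}\;4\big(1-\rho_*^2\big)\;\overset{(c)}{\le}\;2\epsilon_{wf}^2 .
$$

*Proof.* See Appendix A. ∎

### 3.2 Objective Value Bound

Adding $\phi$ to $J'$ re-averages the old rewards under the current measurement distribution. What remains of $J-J'$ is a difference of rewards at the same measurements, which Lemma 1 controls.

**Theorem 1 (Objective value bound).** *Under Assumption 1,*

$$
|J-J'-\phi|\le\lambda_\alpha\,2^{\alpha/2}\,(L-l)\,\epsilon_{wf}^\alpha. \tag{3}
$$

*In particular, the wildfire bound (2) holds whenever $\psi$ is defined.*

*Proof.* See Appendix B. ∎

### 3.3 Two Consequences

Neither of the following is needed for Theorem 1. The first eliminates $\phi$ as well.

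**Corollary 1 (Explicit bound).** *Under Assumption 1, $|J-J'|\le2\lambda_\alpha(L-l)(\sqrt2\,\epsilon_{wf})^\alpha$.*

*Proof.* See Appendix C. ∎

Bayes' rule enters Lemma 1 only at step $(b)$. Omitting that step shows that (2) remains valid if exact posteriors are replaced by approximate ones, for example through linearization.

**Corollary 2 (Arbitrary belief updates).** *Under Assumption 1, any two beliefs satisfy*

$$
|r_i(f)-r_i(g)|\le\lambda_\alpha2^{\alpha/2}\,\mathbb D^\alpha(f,g). \tag{4}
$$

*Moreover, if $b_i,b_i'$ are arbitrary measurable belief-valued functions of $z$, then*

$$
|J-J'-\phi|\le\lambda_\alpha2^{\alpha/2}\sum_i\big(\mathbb E_p\mathbb D^2(b_i,b_i')\big)^{\alpha/2}, \tag{5}
$$

*and the right side is at most $\psi$ whenever $\psi$ is defined.*

*Proof.* See Appendix C. ∎

Inequality (4) is Theorem 1 of Farhi and Indelman (2021) with a smaller constant. Its weighted sum over samples and steps gives their Theorem 2.

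## 4 Results

Two exactly solvable examples show how (3) compares with (2).

### 4.1 Optimality of the Constant

Take a static state $x\in\{0,1\}$ and measurements independent of it. For $t\in(0,1)$, let

$$
b(x=1)=\frac{1+t}2,\qquad b'(x=1)=\frac{1-t}2,\qquad r_i(f)=\lambda_\alpha\big|2f(x=1)-(1-t)\big|^\alpha .
$$

This is the known extremal pair for Jeffreys' divergence (Sason, 2015). The reward satisfies Assumption 1 and vanishes on $b_i'$. Hence $J'=\phi=0$ and $J=\lambda_\alpha(L-l)(2t)^\alpha$. Also,

$$
\epsilon_{wf}^2=t\ln\frac{1+t}{1-t}=2t^2+O(t^4).
$$

The ratio of the two sides of (3) tends to $1$ as $t\to0$. Thus the factor $2^{\alpha/2}$ cannot be lowered, for any $\alpha$ or horizon.

### 4.2 Negative Increments

Take $b=\mathcal N(0,1)$ and $b'=\mathcal N(m,1)$ with $m\ne0$, so that $\epsilon_{wf}^2=m^2/2$. Let $x^+=x+w$ and $z=x^++v$, with independent standard Gaussian noises.

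Given $z$, the two posteriors of $x$ have variance $2/3$ and means differing by $2m/3$. The conditional law of $x^+$ given $(x,z)$ is the same in both. The joint posteriors thus have $\mathbb D^2=m^2/3$, and the first increment is $-m^2/6$.

So $\psi$ can fail to be a real number even for linear Gaussian models, whereas (3) still applies.

## 5 Conclusions

The wildfire bound follows from the fact that a shared Bayesian update cannot reduce the mean squared overlap of two beliefs. There is no need to track their distance along the horizon. The resulting bound has the best possible constant and requires no model-specific calculation. Like the original, it concerns exact expectations of Hölder rewards, and does not cover sampling error or unbounded rewards such as differential entropy.

## Appendix A: Proof of Lemma 1

Each step is one application of Cauchy–Schwarz.

$(a)$ For any densities $f,g$ with overlap $\rho$,

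$$
\|f-g\|_1^2=\Big(\int|\sqrt f-\sqrt g|\,(\sqrt f+\sqrt g)\Big)^2\le(2-2\rho)(2+2\rho)=4(1-\rho^2). \tag{6}
$$

Apply this to $b_i,b_i'$ and take $\mathbb E_p$.

$(b)$ The geometric mean of the two identities in (1) is $\sqrt{bb'}\,K_i=\sqrt{p_iq_i}\,\sqrt{b_ib_i'}$. Integrate over $X_i$ and $z$. Since $K_i$ integrates to one for each $X_{k+l}$,

$$
\rho_*^2=\Big(\int\rho_i\sqrt{p_iq_i}\,dz\Big)^2\le\int\rho_i^2\,p_i\,dz\int q_i\,dz=\mathbb E_p\rho_i^2 .
$$

$(c)$ For $s\ge t>0$,

$$
4(\sqrt s-\sqrt t)^2=\Big(\int_t^s\frac{dy}{\sqrt y}\Big)^2\le(s-t)\ln\frac st .
$$

The outer expressions are symmetric in $s,t$, and the inequality extends to zero values under the usual conventions. Hence, for any densities $f,g$ with overlap $\rho$,

$$
4(1-\rho^2)\le8(1-\rho)=4\int(\sqrt f-\sqrt g)^2\le2\,\mathbb D^2(f,g). \tag{7}
$$

Apply this to $b,b'$. ∎

## Appendix B: Proof of Theorem 1

Since $\omega q=p$, we have $J'+\phi=\sum_i\mathbb E_p\,r_i(b_i')$. Assumption 1 and Jensen's inequality give

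$$
|J-J'-\phi|=\Big|\sum_i\mathbb E_p\big[r_i(b_i)-r_i(b_i')\big]\Big|
\le\lambda_\alpha\sum_i\big(\mathbb E_p\|b_i-b_i'\|_1^2\big)^{\alpha/2}. \tag{8}
$$

By Lemma 1, each of the $L-l$ summands is at most $(2\epsilon_{wf}^2)^{\alpha/2}$, which proves (3). The bound (2) follows because $2<4\ln2$ and the terms $S_i^{\alpha/2}$ are nonnegative whenever defined. ∎

## Appendix C: Proofs of Corollaries 1 and 2

Together, (6) and (7) give

$$
\|f-g\|_1\le\sqrt2\,\mathbb D(f,g)\quad\text{for all densities } f,g. \tag{9}
$$

**Corollary 1.** Let $\delta=\|b-b'\|_1$, so that $\delta\le\min(2,\sqrt2\,\epsilon_{wf})$. By (1), $p_i-q_i=\int(b-b')K_i\,dX_i$, and hence $\|p_i-q_i\|_1\le\delta$. By Assumption 1, the values of $r_i$ lie in an interval of length $2^\alpha\lambda_\alpha$. If $c_i$ is its midpoint, the $i$-th term of $\phi$ has absolute value

$$
\Big|\int(p_i-q_i)\big(r_i(b_i')-c_i\big)\,dz\Big|\le2^{\alpha-1}\lambda_\alpha\delta\le\lambda_\alpha\delta^\alpha\le\lambda_\alpha(\sqrt2\,\epsilon_{wf})^\alpha .
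$$

Sum over $i$ and combine with (3). ∎

**Corollary 2.** Assumption 1 and (9) give (4). The derivation of (8) does not use how $b_i$ and $b_i'$ were computed, so inserting (9) into (8) gives (5). Finally, as in the original proof, $\mathbb E_p\mathbb D^2(b_i,b_i')=\epsilon_{wf}^2+S_i$, and $(\epsilon_{wf}^2+S_i)^{\alpha/2}\le\epsilon_{wf}^\alpha+S_i^{\alpha/2}$ when $S_i\ge0$. ∎
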